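# Approximation Schemes for Fair-Range Clustering with an Unbounded Number of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-range clustering, each facility carries a subset of $\ell$ demographic labels, and the number of opened facilities with each label must lie in a given range. Zhang et al. (NeurIPS 2024) gave approximation schemes for the Euclidean $k$-median and $k$-means versions, with running time exponential in the number $k$ of opened facilities. We show that this parameter can be replaced by the doubling dimension $\lambda$ of an optimal set of centers. In a Euclidean space of any dimension, our deterministic algorithm meets every range exactly and has ratio $1+\varepsilon$. For fixed $\lambda$ and $\varepsilon$, it runs in $2^{O(\ell^2\log\ell)}$ times a polynomial of absolute degree, whatever the value of $k$. In particular, in fixed dimension both problems have approximation schemes parameterized by the number of labels alone. The same holds in any metric in which the clients or the facilities have bounded doubling dimension.

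## 1 Introduction

The $k$-median and $k$-means problems ask for at most $k$ facilities minimizing the sum of the distances, or squared distances, from the clients to their nearest opened facilities. When the opened facilities serve as a summary of the data, their demographic composition matters as well. Fair-range clustering controls this composition directly.

An instance $\mathcal I=(\ell,k,\mathcal C,\mathcal F,\vec\alpha,\vec\beta,\rho,\tau)$ has clients $\mathcal C$ and facilities $\mathcal F$ in a space with distance $\delta$. Each facility $f$ has a label set $\tau(f)\subseteq\{1,\dots,\ell\}$. A nonempty set $H\subseteq\mathcal F$ is *feasible* if $|H|\le k$ and, for every label $t$, between $\alpha_t$ and $\beta_t$ members of $H$ carry $t$. The goal is to minimize
$$\mathrm{cost}(H)=\sum_{c\in\mathcal C}\delta(c,H)^\rho$$
over feasible sets. The cases $\rho=1$ and $\rho=2$ are fair-range $k$-median and $k$-means. We write $n=|\mathcal C\cup\mathcal F|$.

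Because labels overlap, even feasibility is NP-hard [Thejaswi et al., 2021], so $\ell$ has to be restricted. With both $k$ and $\ell$ as parameters, Thejaswi et al. [2022] obtained constant ratios in general metrics. Zhang et al. [2024] obtained ratio $1+\varepsilon$ in $\mathbb R^d$, with parameter dependence $2^{(k/\varepsilon)^{O(1)}+k\ell}$.

The hardness of feasibility does not explain the dependence on $k$. Feasibility can be decided in $2^{O(\ell^2\log\ell)}n^{O(1)}$ time [Eisenbrand and Weismantel, 2020], and unconstrained clustering in fixed dimension has efficient approximation schemes for all $k$ [Cohen-Addad et al., 2021]. There are two obstacles to combining these facts. Those schemes repair a random decomposition by trading facilities for one another, which changes the label counts. Also, a dynamic program that records label counts has $k^{\Theta(\ell)}$ states. To our knowledge, no published algorithm achieves ratio $1+\varepsilon$ in time $f(\ell,\varepsilon)n^{O(1)}$, even in the plane.

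We give such an algorithm under a much weaker assumption than fixed dimension. Suppose that some optimal solution, viewed as a point set, has doubling dimension at most $\lambda$. Theorem 1 in Section 3.5 gives a deterministic $(1+\varepsilon)$-approximation in Euclidean spaces of any dimension, with parameter dependence
$$\ell^{O(\ell^2)}\,2^{\kappa\ell^2},\qquad \kappa=(2\lambda/\varepsilon)^{O(\lambda^2)}.$$
This has three consequences.

- **Fixed dimension.** Here $\lambda=O(d)$, so the dependence on $k$ is polynomial. For fixed $d$ and $\varepsilon$, the dependence on $\ell$ has the same form as the bound for feasibility above. Corollary 1 extends this to all metrics in which the clients or the facilities are doubling.
- **Few centers.** Every solution has doubling dimension at most $\lceil\log_2k\rceil$. We thus recover the fixed-parameter tractability proved by Zhang et al., although with a worse dependence on the parameters.
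- **Many centers in high dimension.** Consider full-dimensional clusters of unit radius, placed at unit spacing along a line. A solution with boundedly many centers per cluster has $\lambda=O(1)$, while $k$, $d$, and the doubling dimensions of $\mathcal C$ and $\mathcal F$ may all be unbounded.

Each restriction is needed in some form. Without a bound on $\lambda$, the Euclidean problems are APX-hard even with one label [Cohen-Addad and Karthik, 2019]. In general metrics, Gap-ETH excludes a scheme parameterized by $k$ [Cohen-Addad et al., 2019a], and hence by $\lambda$. Finally, ETH excludes time $2^{o(\ell\log\ell)}n^{O(1)}$ for feasibility. This follows from the lower bound of Knop et al. [2020] for systems $Ax=v$, $x\in\mathbb Z_{\ge0}$, with a $0/1$ matrix $A$, by making $\|v\|_\infty$ facilities for each column.

### 1.1 Other Related Work

In general metrics, disjoint labels admit constant ratios in polynomial time [Krishnaswamy et al., 2018, Hotegni et al., 2023]. For overlapping labels, Gadekar and Thejaswi [2025] give polylogarithmic ratios, and an exact algorithm on trees, in $k^{O(\ell)}n^{O(1)}$ time, even with capacities. Further schemes parameterized by $k$ appear in Kumar et al. [2010] and Bhore et al. [2025].

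Schemes for unconstrained clustering with unbounded $k$ begin with Arora et al. [1998]. Local search is a PTAS in fixed dimension [Cohen-Addad et al., 2019b, Friggstad et al., 2019], and Cohen-Addad [2018] accelerated it by finding swaps with a dynamic program. Cohen-Addad et al. [2021] reached near-linear time in doubling metrics. Driemel et al. [2026] extended this, for $k$-median, to the case where only the clients or only the facilities are doubling. These last two algorithms are faster than ours on the instances they cover. They do not treat labels, and their assumptions concern an entire side of the input.

### 1.2 Preliminaries

Distinct points may be at distance zero. We write $B(x,r)$ for the closed ball and set $\delta(x,\emptyset)=\infty$. We count arithmetic operations on real numbers. The size $|\mathcal I|$ includes the logarithm of the ratio between the largest and smallest nonzero distances, which is polynomial in the encoding length of a rational input.

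A set has *doubling dimension* at most $\lambda$ if each of its subsets can be covered by $2^\lambda$ sets of at most half that subset's diameter [Gupta et al., 2003]. Repeated halving gives the following bound.

**Lemma 1** *Let $X$ have doubling dimension at most $\lambda$ and pairwise distances greater than $r$. For $t\ge1$, every ball of radius $tr$ contains at most $(4t)^\lambda$ points of $X$.*

The next lemma is a version of the decompositions of Linial and Saks [1993] and Călinescu et al. [2005], analyzed as in Mendel and Naor [2007].

**Lemma 2** *Let $u>0$, let $T,M$ be positive integers, and let $X$ be a finite multiset with at most $M$ elements in each ball of radius $2Tu$. From a seed in a set of size $T\cdot M!$ we can compute, in time polynomial in $|X|$ and $M$, disjoint clusters in $X$ with these properties. Each cluster has diameter at most $2Tu$, and distinct clusters are more than $u$ apart. For a uniform seed, each element is left unclustered with probability at most $(\ln M)/T$.*

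We use two published results.

**Lemma 3 (Grinberg and Sevastyanov [1980])** *Vectors in $[-s,s]^m$ with sum zero can be ordered so that all prefix sums lie in $[-ms,ms]^m$.*

**Lemma 4 (Eisenbrand and Weismantel [2020])** *An integer program with $m\ge2$ equations, coefficients in $\{-1,0,1\}$, and lower and upper bounds on the variables can be solved in $m^{O(m^2)}$ times a polynomial in its size.*

Given an integer $\lambda\ge1$ and $\varepsilon\in(0,1)$, set
$$b=\lceil10^3\lambda/\varepsilon\rceil^6,\quad r_i=b^i,\quad h=20\lambda,\quad q=b^{3\lambda},\quad \theta=b^{-h},\quad \Gamma=b^{\lambda+5}.$$
These values satisfy
$$44000\,\lambda^2\ln b\le\sqrt b,\qquad 44q^2\Gamma\theta\le1/b.\tag{1}$$
Rescale so that nonzero distances are at least $b^2$. Let $i^*\ge0$ be the least integer such that all distances are at most $r_{i^*}$.

For nonempty $H$, let $n_i(H)$ count the clients farther than $r_i$ from $H$. A geometric sum gives
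$$\sum_{i\ge0}n_i(H)\,r_i^\rho\le2\,\mathrm{cost}(H).\tag{2}$$

Throughout, $Z\subseteq\mathcal F$ is a fixed nonempty set of doubling dimension at most $\lambda$. We let $Z_i$ be a maximal subset of $Z$ with pairwise distances greater than $r_i$. These sets appear only in the analysis.

## 2 An Overview of the Algorithm

We replace the cost by a surrogate objective and minimize the surrogate by local search over feasible solutions.

To build the surrogate, we cut each connection cost into layers, one per distance scale. At each scale we group the clients greedily and discard groups in crowded regions. If $Z$ is low-dimensional, almost all discarded clients are far from $Z$, so charging them in full is cheap. The remaining groups have low-dimensional growth, even when the input does not.

We then build a hierarchical partition of the facilities. If the neighborhood of a group stays split for too many levels, we replace the group's cost by a coarse upper bound whose neighborhood is always kept together. This resembles the treatment of badly cut clients by Cohen-Addad et al. [2021]. Our replacement changes only the objective, so the comparison solution keeps its label counts. Each group can distinguish only boundedly many kinds of facilities. In Euclidean spaces this follows from a principal-component argument in the spirit of Feldman et al. [2020].

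The main step avoids the $k^{\Theta(\ell)}$ label counts. We prove that the difference between two solutions splits into blocks of bounded size, whose separate effects on the surrogate sum to little more than their joint effect. This follows the pattern of the local-search analyses of Friggstad et al. [2019] and Cohen-Addad et al. [2019b]. A single block may violate the ranges. The Steinitz argument used in integer programming by Eisenbrand and Weismantel [2020] and Eisenbrand et al. [2018] combines the blocks into feasible swaps of size $p=\ell^{O(\ell)}$, for fixed $\lambda$ and $\varepsilon$.

A dynamic program finds the best such swap while recording only the *change* in the label counts. That change has $p^{O(\ell)}$ possible values, independently of $k$.

## 3 The Algorithm

Section 3.1 groups the clients, Section 3.2 partitions the facilities, and Section 3.3 defines the surrogate. Section 3.4 treats swaps, and Section 3.5 proves the main theorem. Proofs of the lemmas are in the appendices.

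### 3.1 Data Reduction

Algorithm 1 adds a pruning step to the greedy rule of Charikar et al. [2001]. Gottlieb et al. [2016] find hidden low-dimensional structure by a different method, based on linear programming.

> **Algorithm 1: Grouping at level $i$, for $0\le i\le i^*+2$**
>
> 1. While clients remain, choose a remaining client $y$ with the most remaining clients in $B(y,4r_i)$. Call $y$ a *hub*. Its *core* $K_y$ and its *group* $G_y$ are the remaining clients in $B(y,4r_i)$ and $B(y,50r_i)$, respectively. Remove $G_y$.
> 2. Discard a hub $y$ if, for some integer $t\ge1$, at least $b^{5\lambda t}$ hubs chosen before $y$ in step 1 lie in $B(y,r_{i+t})$. The other hubs are *kept*. Clients in the groups of discarded hubs are *lost at level $i$*.

**Lemma 5** *At every level $i$:*

1. *For each integer $t\ge0$, a ball of radius $r_{i+t}$ contains at most $b^{5\lambda(t+1)}$ kept hubs.*
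2. *At most $n_i(Z)/b$ lost clients are within $r_i$ of $Z$.*
3. *For nonempty $H$, the groups whose hubs are farther than $5r_i$ from $H$ contain at most $b^\lambda n_i(H)+n_i(Z)$ clients.*

For $0\le i\le i^*$, define the layer function
$$g_i(t)=\min\{t,r_{i+2}\}^\rho-\min\{t,r_{i+1}\}^\rho.$$
We create two kinds of *terms of level $i$*, each with a location $y$ and a client set $G$.

- A kept hub $y$ of level $i$ gives an *ordinary* term with $G=G_y$.
- A kept hub $y$ of level $i+2$ gives a *residual* term. Its set $G$ consists of the members of $G_y$ that are lost at level $i$. We omit the term if $G$ is empty.

The function and the weight of a term are
$$\psi(H)=\sum_{c\in G}g_i(\delta(c,H)),\qquad w_\psi=|G|\,r_{i+2}^\rho.$$
A client belongs to exactly one term of level $i$, unless it is lost at both levels $i$ and $i+2$. In that case we charge it $g_i(\infty)$. Let $\Phi_0$ be the sum of these charges, and put $\Phi=\Phi_0+\sum_\psi\psi$. By Lemma 5(1),
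$$\text{a ball of radius }r_{i+t}\text{ contains the locations of at most }2b^{5\lambda(t+1)}\text{ terms of level }i.\tag{3}$$

The *coarse form* of a residual term is the constant $\bar\psi=w_\psi$. For an ordinary term it is
$$\bar\psi(H)=w_\psi\cdot\min\Big\{1,\ \max\{0,\ \delta(y,H)/r_i-20\}\Big\}.$$
We always have $\psi\le\bar\psi\le w_\psi$. Indeed, if $\bar\psi(H)<w_\psi$, then every client of the term is within $71r_i\le r_{i+1}$ of $H$, so $\psi(H)=0$.

A term is *exposed by $H$* if it is residual, or if it is ordinary and $\delta(y,H)>5r_i$. For every other term, $\psi(H)=\bar\psi(H)=0$.

**Lemma 6** *We have $\Phi(Z)\le(1+2/b)\,\mathrm{cost}(Z)$. For every nonempty $H$, we have $\Phi(H)\ge(1-1/b)\,\mathrm{cost}(H)$, and the terms exposed by $H$ have total weight at most $\Gamma(\mathrm{cost}(H)+\mathrm{cost}(Z))$.*

### 3.2 The Hierarchy of Facilities

Set $T=\lfloor b/200\rfloor$ and $M=2hb^{5\lambda(h+1)}$. Algorithm 2 builds nested partitions $\mathcal P_j$ of $\mathcal F$, whose members we call *cells*.

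> **Algorithm 2: The hierarchy for seeds $\omega_0,\dots,\omega_{h-1}$**
>
> For $j\le0$, let $\mathcal P_j$ consist of singletons. For $j=0,\dots,i^*+h-1$, obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ in two steps.
>
> 1. For each ordinary term of level $j$, with location $y$, merge the cells that meet $B(y,21r_j)$.
> 2. Apply Lemma 2, with $u=50r_j$ and seed $\omega_{j\bmod h}$, to the locations of the terms of levels $j-h+1,\dots,j-3$. For each cluster, merge the cells within distance $r_j$ of it.
>
> Finally, set $\mathcal P_{i^*+h+1}=\{\mathcal F\}$.

A term of level $i$ is *captured* if $\mathcal F\cap B(y,51r_{i+2})$ is contained in one cell of $\mathcal P_{i+h}$.

**Lemma 7** *Every cell of $\mathcal P_j$ has diameter at most $r_j$. For independent uniform seeds, each term is captured with probability at least $1-b^{-8\lambda}$.*

Each term now receives a function $\hat\psi$ and a *support*.

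| Term | $\hat\psi$ | Support |
|---|---|---|
| captured | $\psi$ | $\mathcal F\cap B(y,51r_{i+2})$ |
| ordinary, not captured | $\bar\psi$ | $\mathcal F\cap B(y,21r_i)$ |
| residual, not captured | $\bar\psi$ | $\emptyset$ |

In each case $\hat\psi(H)$ depends only on the members of $H$ in the support. The support lies in one cell of $\mathcal P_{i+h}$. For the second row, this is ensured by step 1.

### 3.3 The Surrogate Objective

Fix a term of level $i$. Write $\hat\psi(H)=\sum_{c\in G}e_c(H)$, where $e_c(H)=g_i(\delta(c,H))$ if the term is captured and $e_c(H)=\bar\psi(H)/|G|$ otherwise. For nonempty $H$ we have $e_c(H)=\min_{f\in H}e_c(f)$. Define the pseudometric
$$\delta_\psi(f,f')=\frac1{w_\psi}\sum_{c\in G}|e_c(f)-e_c(f')|.$$
Replacing $f$ by $f'$ in a set changes $\hat\psi$ by at most $w_\psi\delta_\psi(f,f')$. Each $e_c$ is $(r_{i+2}^\rho/r_i)$-Lipschitz, so
$$\delta_\psi(f,f')\le\delta(f,f')/r_i.\tag{4}$$

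Greedily choose a maximal subset $\mathcal N_\psi$ of the support with pairwise $\delta_\psi$-distances greater than $\theta$. Let $\nu=\max_\psi|\mathcal N_\psi|$, so that $\nu\le n$. The next lemma is the only one that restricts the ambient metric.

**Lemma 8** *If the metric is Euclidean, or if $\mathcal C$ or $\mathcal F$ has doubling dimension at most $\lambda$, then $\nu\le2^{b^{O(\lambda^2)}}$.*

Let $F_\psi$ be the union of the cells of $\mathcal P_{i-h}$ that meet the support. It lies in one cell of $\mathcal P_{i+h}$ and in $B(y,52r_{i+2})$. In each of its cells, fix a facility of the support, and map the whole cell to a member of $\mathcal N_\psi$ within $\delta_\psi$-distance $\theta$ of that facility. By (4), the resulting map $\sigma_\psi:F_\psi\to\mathcal N_\psi$ satisfies $\delta_\psi(f,\sigma_\psi(f))\le2\theta$.

Define
$$\tilde\psi(H)=\min_{S\subseteq H\cap F_\psi,\ |S|\le q}\ \max\big\{0,\ \hat\psi(\sigma_\psi(S))-2q\theta w_\psi\big\},\qquad \tilde\Phi=\Phi_0+\sum_\psi\tilde\psi.$$
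For each $H$ fix a minimizer $S$, and call its members the *witnesses* of $H$ for $\psi$. Since $|\hat\psi(S)-\hat\psi(\sigma_\psi(S))|\le2q\theta w_\psi$ for every admissible $S$, we have the first two properties below. The third follows from them and (4).

- **(P1)** The function $\tilde\psi$ is non-increasing and takes values in $[0,w_\psi]$. Also $\tilde\psi(H)\le\hat\psi(S)$ whenever $S\subseteq H$ and $|S|\le q$.
- **(P2)** The witness set $S$ of $H$ satisfies $\psi(H)\le\hat\psi(S)\le\tilde\psi(H)+4q\theta w_\psi$.
- **(P3)** If $H'$ has a facility within $4r_{i-h}$ of every witness of $H$, then $\tilde\psi(H')\le\tilde\psi(H)+8q\theta w_\psi$.

**Lemma 9** *For all seeds and all nonempty $H$,*
$$\tilde\Phi(H)\ge(1-2/b)\,\mathrm{cost}(H)-\mathrm{cost}(Z)/b.$$
*For some choice of seeds, $\tilde\Phi(Z)\le(1+9/b)\,\mathrm{cost}(Z)$.*

### 3.4 Feasible Swaps

The following exchange lemma does not involve labels. It holds for every pair of solutions, including solutions that depend on the seeds.

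**Lemma 10** *There is an explicit integer $s=2^{b^{O(\lambda)}}$ with the following property. Fix any seeds and distinct nonempty sets $L,O\subseteq\mathcal F$. Then $L\triangle O$ can be partitioned into blocks of size at most $s$ such that every partition $D_1,\dots,D_N$ of $L\triangle O$ into unions of blocks satisfies*
$$\sum_{t=1}^N\big(\tilde\Phi(L\triangle D_t)-\tilde\Phi(L)\big)\le\tilde\Phi(O)-\tilde\Phi(L)+\frac{\mathrm{cost}(L)+\mathrm{cost}(O)+\mathrm{cost}(Z)}b.$$

Let $m=\ell+1$ and $p=s(2ms+1)^m$. Let $a(H)\in\mathbb Z^m$ list the size of $H$ and its $\ell$ label counts. Feasibility means that $a(H)$ lies in the box $[1,k]\times\prod_t[\alpha_t,\beta_t]$.

**Lemma 11** *If $L$ and $O$ are feasible, the blocks can be combined into a partition $D_1,\dots,D_N$ with $|D_t|\le p$ and $L\triangle D_t$ feasible for every $t$.*

**Lemma 12** *Given a feasible $L$, a minimizer of $\tilde\Phi$ among the feasible sets $H$ with $|H\triangle L|\le p$ can be found in time $p^{O(m)}(\nu+2)^{b^{O(\lambda^2)}}|\mathcal I|^{O(1)}$.*

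### 3.5 The Approximation Scheme

> **Algorithm 3: The approximation scheme**
>
> 1. Find a feasible set $L_0$ by Lemma 4, or report that none exists.
> 2. Run Algorithm 1 at every level and form the terms.
> 3. For each choice of the $h$ seeds, run Algorithm 2 and form $\tilde\Phi$. Starting from $L=L_0$, replace $L$ by the output of Lemma 12 for $\lceil2n\ln(2nr_{i^*+2}^2)\rceil$ rounds, and record the final set.
> 4. Return the recorded set of least cost.

**Theorem 1** *Given a fair-range instance $\mathcal I$ with $\rho\in\{1,2\}$, an integer $\lambda\ge1$, and $\varepsilon\in(0,1)$, Algorithm 3 correctly reports infeasibility or returns a feasible set $H$. The set satisfies*
$$\mathrm{cost}(H)\le(1+\varepsilon)\,\mathrm{cost}(Z)$$
*for every nonempty $Z$ that has doubling dimension at most $\lambda$ and is contained in a feasible solution. In particular, $H$ is a $(1+\varepsilon)$-approximation if some optimal solution has doubling dimension at most $\lambda$.*

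*The algorithm is deterministic. If the metric is Euclidean, of any dimension, or if $\mathcal C$ or $\mathcal F$ has doubling dimension at most $\lambda$, it runs in time*
$$\ell^{O(\ell^2)}\,2^{\kappa\ell^2}\,|\mathcal I|^{O(1)},\qquad\kappa=(2\lambda/\varepsilon)^{O(\lambda^2)}.$$
*In an arbitrary metric, this bound is multiplied by $n^\kappa$.*

**Proof** Step 1 solves a program with one binary variable per facility, $m$ equations, and $m$ bounded slack variables. Every later set is feasible by Lemma 12.

Let $O\supseteq Z$ be feasible, put $z=\mathrm{cost}(Z)$, and take the seeds provided by Lemma 9. Monotonicity gives $\mathrm{cost}(O)\le z$ and $\tilde\Phi(O)\le(1+9/b)z$. Set
$$V=\frac{1+12/b}{1-2/b}\,z.$$

Consider a round that starts with $\tilde\Phi(L)>V$. Then $L\ne O$, and Lemma 9 gives $\mathrm{cost}(L)\le2\tilde\Phi(L)+z$. Lemmas 10 and 11 supply at most $n$ feasible swaps of size at most $p$. Their changes in $\tilde\Phi$ sum to at most
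$$(1+9/b)z-\tilde\Phi(L)+\frac{2\tilde\Phi(L)+3z}b=-(1-2/b)\big(\tilde\Phi(L)-V\big).$$
Hence the round multiplies $\tilde\Phi(L)-V$ by at most $1-1/(2n)$. No round increases $\tilde\Phi$, since $L$ itself is a candidate. Initially $\tilde\Phi(L_0)\le2nr_{i^*+2}^2$, so the final set has $\tilde\Phi(L)\le V+1$. By Lemma 9,
$$\mathrm{cost}(L)\le\frac{V+1+z/b}{1-2/b}\le(1+18/b)z+2.$$
Every nonzero cost is at least $b^2$. Thus $\mathrm{cost}(L)=0$ if $z=0$, and otherwise $\mathrm{cost}(L)\le(1+19/b)z\le(1+\varepsilon)z$.

There are $(T\cdot M!)^h=2^{b^{O(\lambda^2)}}$ choices of seeds, each with polynomially many rounds. Moreover, $p^{O(m)}=(ms)^{O(m^2)}$ and $\log s=b^{O(\lambda)}$. The time bounds follow from Lemma 12, using Lemma 8 or $\nu\le n$. □

**Corollary 1** *If $\mathcal C$ or $\mathcal F$ has doubling dimension at most $\lambda$, then fair-range $k$-median and $k$-means have deterministic $(1+\varepsilon)$-approximations running in time $f(\lambda,\varepsilon)\,\ell^{O(\ell^2)}|\mathcal I|^{O(1)}$ for a computable $f$. This includes all instances in $\mathbb R^d$, with $\lambda=O(d)$.*

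**Proof** We have $2^{\kappa\ell^2}\le\ell^{\ell^2}$ unless $\ell<2^\kappa$, so the time bound of Theorem 1 has the stated form. If $\mathcal F$ has doubling dimension at most $\lambda$, so does every solution, and we are done.

Suppose instead that $\mathcal C$ has doubling dimension at most $\lambda$. Let $O$ be optimal, and put $\eta=\varepsilon/8$ and $t_c=\delta(c,O)$. Starting from $Z=\emptyset$, scan the clients by nondecreasing $t_c$. If $\delta(c,Z)>(1+\eta)t_c$, select $c$ and add its nearest facility $o_c\in O$ to $Z$. Then $\mathrm{cost}(Z)\le(1+\eta)^2\mathrm{cost}(O)$. If $c'$ is selected after $c$, the triangle inequality shows that both $\delta(c,c')$ and $\delta(o_c,o_{c'})$ exceed $\eta t_{c'}$.

Take a subset of $Z$ of diameter $\Delta>0$. Its selected clients all have $t_c<\Delta/\eta$, so they form a set of diameter at most $3\Delta/\eta$. Cover them by $2^{\lambda'}$ sets of diameter at most $\eta\Delta/8$, where $\lambda'=\lambda\lceil\log_2(24/\eta^2)\rceil$. Two selected clients in one such set both have $t_c<\Delta/8$, so their facilities are within $\Delta/2$ of each other. Thus $Z$ has doubling dimension at most $\lambda'$. Theorem 1 with parameters $\lambda'$ and $\eta$ gives ratio $(1+\eta)^3\le1+\varepsilon$. □

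## 4 Conclusions

Euclidean fair-range clustering has an approximation scheme parameterized by the number of labels and the doubling dimension of an optimal solution. The number of centers and the ambient dimension enter only polynomially. We do not close the gap between our exponent $\ell^2\log\ell$ and the lower bound $\ell\log\ell$. We also do not treat capacities, where the layer decomposition fails because clients need not use their nearest facility.

## 5 Broader Impact

This is a complexity result, and its constants are far too large for direct use. Meeting the ranges controls which facilities are selected. It gives no guarantee on the service received by any particular group of clients.

## A Proof of Lemma 2

Greedily color $X$ with $M$ colors so that elements within $2Tu$ of each other have different colors. A seed consists of an integer $t\in\{0,\dots,T-1\}$ and an ordering of the colors.

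The *leader* of $x$ is the element of $X\cap B(x,(t+1)u)$ with the earliest color. Retain $x$ if its leader lies in $B(x,tu)$, and cluster the retained elements by leader. Each cluster has diameter at most $2Tu$. If two retained elements are within $u$, the leader of each is a candidate for the other, so their leaders coincide.

Let $v_t=|X\cap B(x,tu)|$. By the inequality of arithmetic and geometric means, $x$ is retained with probability
$$\frac1T\sum_{t=0}^{T-1}\frac{v_t}{v_{t+1}}\ge\Big(\frac{v_0}{v_T}\Big)^{1/T}\ge M^{-1/T}\ge1-\frac{\ln M}T.\qquad\square$$

## B Proof of Lemma 5

The greedy rule has three immediate consequences. Hubs are more than $50r_i$ apart. Core sizes do not increase. Finally, a set of diameter at most $4r_i$ has at most $|K_y|$ clients remaining when $y$ is chosen.

(1) Among the kept hubs in the ball, the last one chosen has all the others within $r_{i+t+1}$. Since it was kept, there are fewer than $b^{5\lambda(t+1)}$ others.

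(2) For $z\in Z_i$, let $P_z$ be the set of lost clients in $B(z,2r_i)$. These sets cover the clients to be counted. Call a hub *false* if it is farther than $5r_i$ from $Z$. The cores of false hubs are disjoint and consist of clients farther than $r_i$ from $Z$, so their total size is at most $n_i(Z)$.

Suppose $P_z\ne\emptyset$, and let $y$ be the first hub whose group meets $P_z$. Then $|P_z|\le|K_y|$ and $\delta(y,z)\le52r_i$. The hub $y$ was discarded because of some integer $t=t(z)\ge1$. Hence $B(z,2r_{i+t})$ contains at least $b^{5\lambda t}$ hubs with cores of size at least $|P_z|$.

Map each of these hubs that is not false to its nearest point of $Z$. The images are more than $40r_i$ apart and lie in $B(z,3r_{i+t})$. By Lemma 1 there are at most $b^{2\lambda t}$ of them. So at least $b^{4\lambda t}$ of the hubs are false, and
$$|P_z|\le b^{-4\lambda t}\sum_{\text{false }y'\in B(z,2r_{i+t})}|K_{y'}|.$$
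By Lemma 1 again, a hub is within $2r_{i+t}$ of at most $b^{2\lambda t}$ points of $Z_i$. Therefore
$$\sum_z|P_z|\le\sum_{t\ge1}b^{-2\lambda t}\,n_i(Z)\le n_i(Z)/b.$$

(3) The clients of $G_y$ within $r_i$ of $Z$ are covered by the balls $B(z,2r_i)$ with $z\in Z_i\cap B(y,52r_i)$. There are at most $208^\lambda\le b^\lambda$ such balls, each holding at most $|K_y|$ clients of $G_y$. If $\delta(y,H)>5r_i$, every client of $K_y$ is counted by $n_i(H)$. Summing over these hubs gives $b^\lambda n_i(H)$. The clients farther than $r_i$ from $Z$ add at most $n_i(Z)$. □

## C Proof of Lemma 6

For a nonzero distance $t$ we have $\sum_ig_i(t)=t^\rho-b^\rho$, which lies between $(1-1/b)t^\rho$ and $t^\rho$. For $t=0$ the sum is zero. Since $g_i(\infty)\ge g_i(t)$, the lower bound on $\Phi(H)$ follows.

For the set $Z$, the charge $g_i(\infty)$ is exact unless the client is within $r_{i+2}$ of $Z$. By Lemma 5(2) at level $i+2$ and (2), the total overcharge is at most
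$$\sum_ir_{i+2}^\rho\,n_{i+2}(Z)/b\le2\,\mathrm{cost}(Z)/b.$$

Lemma 5(2) also shows that at most $2n_i(Z)$ clients are lost at level $i$. With Lemma 5(3), the terms of level $i$ exposed by $H$ contain at most $b^\lambda n_i(H)+3n_i(Z)$ clients. Each contributes weight at most $b^4r_i^\rho$. By (2), the total weight is at most $2b^{\lambda+4}\mathrm{cost}(H)+6b^4\mathrm{cost}(Z)$, which is within the claimed bound. □

## D Proof of Lemma 7

In round $j$ we have $2Tu\le r_{j+1}/2$, so (3) verifies the hypothesis of Lemma 2.

Assume that the cells of $\mathcal P_j$ have diameter at most $r_j$. The balls of step 1 are more than $8r_j$ apart, so no cell meets two of them. After that step, diameters are at most $44r_j$. The clusters of step 2 are more than $50r_j$ apart, so no cell is within $r_j$ of two clusters. After that step, diameters are at most $2Tu+90r_j\le r_{j+1}$. The final cell $\mathcal F$ has diameter at most $r_{i^*}$.

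A term of level $i$ takes part in step 2 of rounds $i+3,\dots,i+h-1$. In these rounds $51r_{i+2}\le r_j$, so it is captured if it is clustered at least once. The $h-3$ rounds use independent seeds, and the point sets given to Lemma 2 do not depend on the seeds. By (1), each round fails with probability at most
$$\frac{\ln M}T\le\frac{110\lambda^2\ln b}{b/400}\le b^{-1/2}.$$
All of them fail with probability at most $b^{-(h-3)/2}\le b^{-8\lambda}$. □

## E Proof of Lemma 8

If the term is not captured, $\delta_\psi(f,f')$ is the distance between the numbers $\bar\psi(f)/w_\psi$ and $\bar\psi(f')/w_\psi$ in $[0,1]$. Thus $|\mathcal N_\psi|\le1+1/\theta$. Now suppose it is captured.

*Doubling facilities.* By (4), the points of $\mathcal N_\psi$ are more than $\theta r_i$ apart. Lemma 1 gives $|\mathcal N_\psi|\le b^{O(\lambda^2)}$.

*Doubling clients.* Let $X$ be a maximal subset of $G$ with pairwise distances greater than $\theta r_i/3$. By Lemma 1, $|X|\le b^{O(\lambda^2)}$. Classify the facilities of the support by their distances to the points of $X$, rounded down to multiples of $\theta r_i/3$. There are $2^{b^{O(\lambda^2)}}$ classes. For $f,f'$ in one class, $|\delta(c,f)-\delta(c,f')|\le\theta r_i$ for every $c\in G$, so $\delta_\psi(f,f')\le\theta$. Each class therefore holds at most one point of $\mathcal N_\psi$.

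*Euclidean metrics.* For $\rho\in\{1,2\}$ we have $|g_i(t)-g_i(t')|\le b\,r_{i+2}^{\rho-2}|t^2-t'^2|$. Move $y$ to the origin and divide coordinates by $51r_{i+2}$, so that $G$ and the support lie in the unit ball. With $c$ uniform in $G$,
$$\delta_\psi(f,f')\le51^2b\Big(\big|\|f\|^2-\|f'\|^2\big|+2\,\mathbb E|\langle c,f-f'\rangle|\Big).$$

Put $\gamma=\theta/b^2$. The matrix $\Sigma=\mathbb E[cc^{\mathsf T}]$ is positive semidefinite with trace at most one. Let $\Pi$ project onto its eigenspaces with eigenvalue greater than $\gamma^2$. Then $\Pi$ has rank at most $\gamma^{-2}$, and every vector $v$ satisfies
$$\mathbb E|\langle c,v\rangle|\le\sqrt{v^{\mathsf T}\Sigma v}\le\|\Pi v\|+\gamma\|v\|.$$

The unit ball in the range of $\Pi$ is covered by at most $(3/\gamma)^{\gamma^{-2}}$ balls of radius $\gamma$. Classify $f$ by one such ball containing $\Pi f$ and by $\lfloor\|f\|^2/\gamma\rfloor$. Within a class, $\delta_\psi\le51^2b\cdot9\gamma\le\theta$. There are $2^{b^{O(\lambda)}}$ classes, each holding at most one point of $\mathcal N_\psi$. □

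## F Proof of Lemma 9

If a term is not exposed by $H$, then $\tilde\psi(H)\ge0=\psi(H)$. For the exposed terms, (P2) and Lemma 6 give
$$\tilde\Phi(H)\ge\Phi(H)-4q\theta\Gamma\big(\mathrm{cost}(H)+\mathrm{cost}(Z)\big).$$
The first claim follows from (1) and Lemma 6.

For the second claim, consider first a term that is not captured. Apply (P1) to the single point of $Z$ nearest to $y$. This gives $\tilde\psi(Z)\le\bar\psi(Z)$, which is zero unless $Z$ exposes the term. By Lemmas 6 and 7, the uncaptured terms exposed by $Z$ have expected total weight at most $2\Gamma b^{-8\lambda}\mathrm{cost}(Z)\le\mathrm{cost}(Z)/b$. Fix seeds attaining this bound.

For a captured term of level $i$, Lemma 1 shows that the support contains at most $(204b^2)^\lambda\le q$ points of $Z_i$. By (P1),
$$\tilde\psi(Z)\le\psi(Z_i)\le\sum_{c\in G}g_i\big(\delta(c,Z)+r_i\big).$$
Let $t=\delta(c,Z)$. The difference $g_i(t+r_i)-g_i(t)$ vanishes unless $r_{i+1}-r_i<t<r_{i+2}$. This holds for at most two levels, and then the difference is at most $(t+r_i)^\rho-t^\rho\le3t^\rho/b$. Altogether,
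$$\tilde\Phi(Z)\le\Phi(Z)+7\,\mathrm{cost}(Z)/b\le(1+9/b)\,\mathrm{cost}(Z).\qquad\square$$

## G Proof of Lemma 10

Put $\Lambda=\mathrm{cost}(L)+\mathrm{cost}(O)+\mathrm{cost}(Z)$ and $R(x)=\max\{\delta(x,L),\delta(x,O)\}$. The function $R$ is 1-Lipschitz.

**Step 1: tying facilities.** Scan $\mathcal C\cup\mathcal F$ by nondecreasing $R$, and select $x$ if no previously selected point lies within $3R(x)$. The balls $B(x,R(x))$ of the selected points are disjoint. In each of them choose one facility of $L$ and one of $O$. If both lie in $L\triangle O$, *tie* them. The ties form a matching.

A *hybrid* is a set $L\triangle D$, where $D\subseteq L\triangle O$ splits no tie. Both $L$ and $O$ are hybrids. Every hybrid $H$ meets every selected ball, so
$$\delta(x,H)\le4R(x)\quad\text{for all }x\in\mathcal C\cup\mathcal F.\tag{5}$$

Suppose $f$ and $f'$ are tied in the ball of $x$. If $R(f)<2R(x)/3$, some point selected before $x$ would be within $3R(f)$ of $f$, and hence within $3R(x)$ of $x$. This is impossible. Therefore
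$$R(f')\le\delta(f,f')\le2R(x)\le3R(f).\tag{6}$$

**Step 2: classifying terms.** A term exposed by neither $L$ nor $O$ is ordinary and has $R(y)\le5r_i$. By (5), every hybrid has a facility within $20r_i$ of $y$. By (P1), $\tilde\psi$ vanishes on all hybrids, so we ignore such terms. By Lemma 6, the others have total weight $W\le2\Gamma\Lambda$.

Call a remaining term of level $i$ *deep* if $R(y)>r_{i+h}$, and *live* otherwise. A client $c$ of a deep term has $R(c)>r_{i+h-1}$, that is, $r_{i+2}<b^3\theta R(c)$. Each client is in at most one term per level. Hence the deep terms have total weight at most
$$2b^3\theta\sum_cR(c)^\rho\le2b^3\theta\Lambda.$$

For a live term, let $U_\psi$ consist of those witnesses $f$ of $L$ or $O$ that have $R(f)>r_{i-h}$. Then $U_\psi\subseteq L\triangle O$ and $|U_\psi|\le2q$. Witnesses lie within $52r_{i+2}$ of $y$, so
$$r_{i-h}<R(f)\le2r_{i+h}\quad\text{for }f\in U_\psi.\tag{7}$$

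Call two live terms *adjacent* if their sets $U_\psi$ share a facility or are joined by a tie. If adjacent terms have levels $i\le i'$, then (6) and (7) give $r_{i'-h}<6r_{i+h}$. Thus $i'\le i+2h$, and their locations are at most $104r_{i'+2}+6r_{i+h}\le r_{i'+h+1}$ apart.

**Step 3: forming blocks.** We drop live terms at random in two stages. Let $J=1/\theta=b^h$.

First choose a uniformly random cyclic interval of $2h$ residues modulo $2hJ$, and drop the terms whose levels have these residues. Each term is dropped with probability $\theta$. The other levels form bands of fewer than $2hJ$ consecutive integers. Terms in different bands are not adjacent.

Next, in a band with top level $j$, apply Lemma 2 to the locations of its live terms, with
$$u=r_{j+h+1},\qquad T'=J^3,\qquad M'=4hJ\,b^{5\lambda(2hJ+4h+3)}.$$
The hypothesis follows from (3), since $2T'u\le r_{j+4h+2}$. Drop the unclustered terms. By (1), $\ln M'\le400\lambda^2J\ln b\le J^2$, so each term is dropped at this stage with probability at most $\theta$.

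Fix an outcome in which the dropped weight is at most $2\theta W$. Adjacent surviving terms lie in the same cluster. So every connected component of surviving terms has at most $M'$ members.

Let the blocks be the classes of the finest partition of $L\triangle O$ that splits no tie and no set $U_\psi$ of a surviving term. Because the ties form a matching, a block is a singleton, a tie, or the union of the sets $U_\psi$ of one component together with their tied partners. Its size is at most $s:=4qM'=2^{b^{O(\lambda)}}$.

**Step 4: summing the errors.** Let $D_1,\dots,D_N$ partition $L\triangle O$ into unions of blocks. Each $H_t=L\triangle D_t$ is a hybrid. Define
$$E_\psi=\sum_t\big(\tilde\psi(H_t)-\tilde\psi(L)\big)-\big(\tilde\psi(O)-\tilde\psi(L)\big).$$
If $D_t$ contains no witness of $L$, then $\tilde\psi(H_t)\le\tilde\psi(L)$. So at most $q$ summands are positive, and every term has $E_\psi\le(q+1)w_\psi$.

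For a surviving live term, choose $t^*$ with $U_\psi\subseteq D_{t^*}$. The set $H_{t^*}$ contains $U_\psi\cap O$, and every other $H_t$ contains $U_\psi\cap L$. By (5), every hybrid has a facility within $4r_{i-h}$ of each witness outside $U_\psi$. Hence (P3) gives
$$\tilde\psi(H_{t^*})\le\tilde\psi(O)+8q\theta w_\psi,\qquad\tilde\psi(H_t)\le\tilde\psi(L)+8q\theta w_\psi\quad(t\ne t^*).$$
Since at most $q$ summands are positive, $E_\psi\le(q+1)\,8q\theta w_\psi$.

Adding the surviving, dropped, and deep terms, and using (1),
$$\sum_\psi E_\psi\le(q+1)\big(8q\theta W+2\theta W+2b^3\theta\Lambda\big)\le44q^2\Gamma\theta\Lambda\le\Lambda/b.\qquad\square$$

## H Proof of Lemma 11

Give each block $D$ the vector $a(D\cap O)-a(D\cap L)\in[-s,s]^m$. These vectors sum to $v=a(O)-a(L)$. For each coordinate $j$, add $|v_j|$ auxiliary copies of the $j$-th unit vector, with sign opposite to $v_j$. The whole family now sums to zero. Order it by Lemma 3.

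The prefix sums take at most $P=(2ms+1)^m$ values. While more than $P$ vectors remain, two of the first $P+1$ prefix sums coincide. Remove the zero-sum segment between them. The new prefix sums are among the old ones, so the process can continue. It partitions the family into zero-sum parts of size at most $P$.

For each part that contains a block, let $D_t$ be the union of its blocks. Then $|D_t|\le sP=p$. The vector $a(L\triangle D_t)-a(L)$ is the negative of a sum of auxiliary vectors, so its $j$-th coordinate lies between $0$ and $v_j$. Thus $a(L\triangle D_t)$ lies coordinatewise between $a(L)$ and $a(O)$, and so belongs to the feasible box. □

## I Proof of Lemma 12

Terms with $F_\psi=\emptyset$ are constant, and we ignore them. Let $Q\in\mathcal P_j$, and consider a term of level $i$ with $F_\psi\cap Q\ne\emptyset$. There are three cases.

- If $i\le j-h$, the term is *closed* at $Q$. Then $F_\psi\subseteq Q$.
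- If $j-h<i<j+h$, the term is *open* at $Q$.
- If $i\ge j+h$, then $Q\subseteq F_\psi$ and $\sigma_\psi$ is constant on $Q$.

When $|i-j|\le h$, the location of the term is within $52r_{i+2}+r_j\le r_{i+h+1}$ of any fixed point of $Q$. By (3), there are at most $A=b^{O(\lambda^2)}$ such terms.

A *partial solution* at $Q$ has two parts. The first is a set $H\subseteq Q$ with $|H\triangle(L\cap Q)|\le p$. The second is a set $Y_\psi\subseteq\sigma_\psi(H\cap F_\psi)$ of size at most $q$ for each open or closed term. Its *value* is
$$\sum_{\psi\text{ closed at }Q}\max\{0,\ \hat\psi(Y_\psi)-2q\theta w_\psi\}.$$
Its *state* records:

- the number $|H\triangle(L\cap Q)|$;
- the vector $a(H)-a(L\cap Q)\in[-p,p]^m$;
- a bit indicating whether $H$ is nonempty;
- the sets $Y_\psi$ of the open terms.

There are at most $2(2p+1)^{m+1}(\nu+1)^{qA}$ states. We compute the least value of each state, from the bottom of the hierarchy upward.

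At level $-h$, the cells are singletons and no term is open or closed, so the tables are immediate. Now let $Q\in\mathcal P_j$, and let $\mathcal T$ be the set of terms of levels $j-h,\dots,j+h-1$ for which $F_\psi$ meets $Q$.

Every term open at a child $Q'$ of $Q$ belongs to $\mathcal T$. For any other term of $\mathcal T$, either $F_\psi$ misses $Q'$, or it contains $Q'$ and $\sigma_\psi$ is constant there. The child's bit therefore determines the possible sets $Y_\psi$ for that term. Extend each child's table to record $Y_\psi$ for all of $\mathcal T$.

Combine the children one at a time. Add the numbers, vectors, and values, take the disjunction of the bits, and take the unions of the sets $Y_\psi$. Discard entries that exceed the bounds $p$ or $q$, and keep the least value for each state. Finally, add the contributions of the terms of level $j-h$ and remove their sets from the state.

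Every entry produced in this way describes a partial solution. Conversely, any partial solution at $Q$ splits among the children: assign each element of $Y_\psi$ to a child containing one of its preimages in $H$. A closed term of level below $j-h$ has $F_\psi$ inside exactly one child, so it is counted exactly once. The tables are therefore correct.

At the root all terms are closed. For fixed $H$, minimizing over the sets $Y_\psi$ gives $\tilde\Phi(H)$ up to a constant. We choose the best state whose vector, added to $a(L)$, lies in the feasible box, and recover $H$ by backtracking. The hierarchy has polynomially many cells, and each combination takes time polynomial in $|\mathcal I|$ and the number of states. This gives the stated bound. □
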